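# A Short Proof that the Bidirected and Hypergraphic Relaxations Agree on Steiner Claw-Free Instances

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldmann, Könemann, Olver and Sanità proved that if no Steiner vertex of a Steiner tree instance has three Steiner neighbours, then every solution to the *bidirected cut relaxation* (BCR) can be efficiently turned into a solution of equal cost to the *hypergraphic relaxation* (HYP). Their proof extracts components one at a time, and rests on a partial uncrossing lemma for the tight sets of a mixed LP.

We give a short proof of this theorem that involves neither tight sets nor uncrossing. An explicit formula decomposes the Steiner part of the solution into paths. The terminals are then attached by solving one transportation problem each. The only outside tool is the weighted form of Hall's theorem. The conversion runs in strongly polynomial time and preserves any common denominator of the given solution.

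## 1 Introduction

The Steiner tree problem asks for a cheapest tree connecting a non-empty set $R$ of *terminals* in a simple undirected graph $G=(V,E)$ with non-negative edge costs. The remaining vertices $W=V\setminus R$ are the *Steiner vertices*.

Two LP relaxations are central to the approximability of the problem. The hypergraphic relaxation HYP underlies the $(\ln 4+\varepsilon)$-approximation of Byrka et al. [2], a ratio on which a recent preprint reports a small improvement [10]. HYP has integrality gap at most $\ln 4$, but it is strongly NP-hard to solve [9]. The bidirected cut relaxation BCR can be solved in polynomial time, but much less is known about its gap. Byrka, Grandoni and Traub [3] proved the first bound below 2, and Paschmanns and Traub [13] lowered it to 1.898.

It is therefore useful to know when the two relaxations agree. Chakrabarty, Könemann and Pritchard [4] showed that their values coincide on *quasi-bipartite* instances, where $W$ is an independent set. Efficient conversions for this case were found by Fung et al. [6] and Goemans et al. [9]. Feldmann, Könemann, Olver and Sanità [5] extended the result to *Steiner claw-free* instances, in which each Steiner vertex has at most two Steiner neighbours. They also showed that a single claw can separate the relaxations. The subject of this article is a simpler proof of their equivalence theorem.

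### 1.1 The two relaxations

We use the undirected formulations chosen in [5]. For $S\subseteq V$, let $E(S)$ be the set of edges inside $S$, and let $y_{\max}(S)=\max_{v\in S}y_v$. A vector applied to a set denotes the sum of its entries over that set. The following form of BCR goes back to Goemans and Myung [8].

$$
\begin{aligned}
\min\ \sum_{e\in E} z_e\operatorname{cost}(e)\quad\text{s.t.}\qquad
z(E(S))&\le y(S)-y_{\max}(S) &&\forall\,\emptyset\ne S\subseteq V\\
z(E)&=y(V)-1\\
y_t&=1&&\forall\, t\in R\\
y,z&\ge 0 .
\end{aligned}
\tag{BCR}
$$

The equation and the inequality for $S=V$ together give $y\le 1$.

A *component* is a subtree $C$ of $G$ whose set of terminals $R(C)$ is non-empty and consists of leaves. As in [5], Steiner vertices may be leaves too. With $\mathcal K$ the set of components and $(a)^+=\max\{a,0\}$, Warme's form [15] of the hypergraphic relaxation reads

$$
\begin{aligned}
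\min\ \sum_{C\in\mathcal K} x_C\operatorname{cost}(C)\quad\text{s.t.}\qquad
\sum_{C\in\mathcal K}x_C\,(|R(C)\cap T|-1)^+&\le |T|-1&&\forall\,\emptyset\ne T\subseteq R\\
\sum_{C\in\mathcal K}x_C\,(|R(C)|-1)&=|R|-1\\
x&\ge0 .
\end{aligned}
\tag{HYP}
$$

Let $P_{\rm BCR}$ and $P_{\rm HYP}$ be the two feasible regions. The *projection* $\pi(x)=(y,z)$ of a vector $x$ has $y_t=1$ for $t\in R$, and

$$
y_v=\sum_{C:\,v\in V(C)}x_C\quad(v\in W),\qquad\qquad z_e=\sum_{C:\,e\in E(C)}x_C\quad(e\in E).
$$

The cost of a component is the total cost of its edges, so $x$ and $\pi(x)$ have the same cost.

### 1.2 Our contributions

We give a new proof of the main theorem of [5], in the following form.

**Theorem 1.** *Given a Steiner claw-free instance and any $(y,z)\in P_{\rm BCR}$, one can compute in strongly polynomial time an $x\in P_{\rm HYP}$ with $\pi(x)=(y,z)$, and hence of equal cost. If $N$ is a positive integer and all entries of $(y,z)$ are integer multiples of $1/N$, then so are those of $x$.*

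The polyhedral equivalence follows by a short count.

**Theorem 2.** *In every Steiner claw-free instance, $P_{\rm BCR}=\{(y,z)\in\pi(P_{\rm HYP}) : y\le 1\}$.*

Theorem 2 of [5] is stated without the condition $y\le1$, but the condition is needed. In a star with Steiner centre $v$ and terminals $a,b,c$, weight 1 on each of the paths $avb$ and $bvc$ is feasible for HYP and projects to $y_v=2$. This does not affect the equality of the optimum values, since the optimum of HYP is never below that of BCR [14].

The proof in [5] is the only earlier one that we know of. It works in an LP that mixes BCR and HYP, and greedily grows a component that is connected within every tight set. A partial uncrossing lemma and a minimal counterexample argument show that some of this component can be extracted unless there is a Steiner claw. A second uncrossing argument bounds the number of extractions, and parametric flows give their sizes.

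We need none of these steps. We fix the Steiner parts of all components at the outset, by a formula that ignores the terminals. The constraints of BCR then become Hall's condition for attaching a terminal. The flow that attaches one terminal is itself a certificate that Hall's condition still holds for the next.

Several ingredients have precedents, although we rely on none of these results.

- Our flows are fractional orientations towards a root. One such orientation per root certifies the subtour constraints in Martin's formulation of the spanning tree polytope [12].
- Thinning a bipartite graph while keeping Hall's condition with a surplus is the theme of a theorem of Lovász [11].
- In the quasi-bipartite case, [9] also changes the root, and [6] selects each component by a bipartite flow between families of tight sets.
- Our decomposition into paths is modelled on the generic decomposition of representations of type $A$ quivers (see Abeasis [1]).

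**Outline of the article.** Section 2 presents the algorithm. Its correctness is proved in Section 3, together with Theorem 2, and its running time is bounded in Section 4. Section 5 shows which step fails at a claw.

## 2 A constructive map from BCR to HYP

Fix a Steiner claw-free instance and $(y,z)\in P_{\rm BCR}$.

**Edges between terminals.** We remove these by the usual subdivision. Replace such an edge $e=tt'$ by a path $tst'$ through a new Steiner vertex $s$, and put $y_s=z_{ts}=z_{st'}=z_e\le 1$. This creates no Steiner claw, and both sides of the equation in BCR grow by $z_e$. The inequality for $\{s\}$ is trivial. For any other set $S$, compare its inequality with the old one for $S\setminus\{s\}$. If $S$ contains $s$ and at least one of $t,t'$, both sides grow by $z_e$. Otherwise the left side does not grow and the right side does not shrink. So the new vector is feasible.

If $x$ projects to the new vector, then every component in its support that contains $s$ contains both new edges, because $y_s=z_{ts}=z_{st'}$. Such a component is the path $tst'$, and can be turned back into $e$.

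We may thus assume that no two terminals are adjacent. An edge between a terminal and a Steiner vertex is called a *leg*. For $T\subseteq R$, we write $\delta(T)$ for the set of legs with an end in $T$.

**Definition 3.** A *precomponent* consists of a path in $G[W]$ (possibly a single vertex), called its *spine*, and a set of legs whose Steiner ends lie on the spine.

A precomponent is a component if it has at least one leg and no two of its legs share a terminal. The algorithm starts from precomponents with all possible legs, and then deletes legs at one terminal after another. The spines never change. They come from the following lemma, proved in Section 3.1.

**Lemma 4.** *There is a family $\mathcal P$ of at most $2|W|$ paths in $G[W]$, with weights $w_P>0$, such that:*

*(a) each $v\in W$ lies on paths of total weight $y_v$, and each $e\in E(W)$ lies on paths of total weight $z_e$;*

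*(b) if $v$ lies between $u$ and $u'$ on some path of $\mathcal P$, then every path of $\mathcal P$ through $v$ contains $u$ or $u'$.*

Given non-negative weights $x$ on precomponents and a terminal $r$, consider the following transportation problem.

> **TP$(x,r)$.** Each leg $e$ has supply $z_e$. Each precomponent $C$ in the support of $x$ has demand $x_C$, and each terminal other than $r$ has demand 1. A leg may ship to the precomponents that contain it, and to its own terminal unless that terminal is $r$.

A *solution* is a non-negative shipment $f$ that meets all supplies and demands exactly. For a leg $e$ of $C$, let $C^e$ be the precomponent obtained from $C$ by deleting all legs at $r$ other than $e$. Here $e$ need not be incident to $r$, and $C^e$ always contains $e$. We write $\chi(C)$ for the unit vector of $C$.

---

**Algorithm 1** From a BCR solution to a HYP solution.

1. Compute $\mathcal P$ and $w$ as in Lemma 4.
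2. For each $P\in\mathcal P$, give weight $w_P$ to the precomponent formed by $P$ and all legs with an end on $P$. Call the resulting vector $x$.
3. For each $r\in R$ in turn, find a solution $f$ to TP$(x,r)$ and replace $x$ by
$$x'=\sum_{C}\ \sum_{e\text{ leg of }C} f(e,C)\,\chi(C^e).\tag{1}$$
4. Return $x$.

---

Since $\sum_e f(e,C)=x_C$, the update (1) divides the weight of each $C$ among copies that differ from $C$ only in their legs at $r$.

## 3 Correctness of the algorithm

For a set $F$ of legs, let $x\langle F\rangle$ be the total weight of the precomponents that contain at least one leg of $F$. The whole analysis concerns the invariant

$$
z(F)\ \le\ x\langle F\rangle+|T|-1\qquad\text{for all }\emptyset\ne T\subseteq R\text{ and }F\subseteq\delta(T).\tag{2}
$$

We show that Step 2 establishes it and that Step 3 maintains it.

### 3.1 Decomposing the Steiner part

*Proof of Lemma 4.* We treat each connected component $K$ of $G[W]$ separately. As there is no Steiner claw, $K$ is a cycle or a path. Write it as $v_1,e_1,v_2,\dots,v_k,e_k,v_1$, where for a path $e_k$ is a dummy edge of value 0. Extend the indices to all integers with period $k$, and put $y_i=y_{v_i}$ and $z_i=z_{e_i}$. The inequalities of BCR for the ends of an edge and for $V(K)$ give

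$$
z_i\le\min\{y_i,y_{i+1}\}\qquad\text{and}\qquad \lambda:=\sum_{i=1}^k(y_i-z_i)\ \ge\ \max_i y_i .
$$

If $\lambda=0$, all values on $K$ vanish and no paths are needed. Assume $\lambda>0$.

We lay out intervals of lengths $y_i$ along the real line so that consecutive ones overlap in length $z_i$. That is, for $i\in\mathbb Z$ define $I_i=[a_i,b_i)$ by

$$
a_1=0,\qquad b_i=a_i+y_i,\qquad a_{i+1}=b_i-z_i .
$$

Both $(a_i)$ and $(b_i)$ are non-decreasing, since $z_i\le\min\{y_i,y_{i+1}\}$. Hence $I_i\cap I_{i+1}=[a_{i+1},b_i)$ has length $z_i$. Moreover $I_{i+k}=I_i+\lambda$, and this interval is disjoint from $I_i$ because $\lambda\ge y_i$. The intervals cover $\mathbb R$, as $a_{i+1}\le b_i$.

It follows that for each $\theta\in\mathbb R$, the indices $i$ with $\theta\in I_i$ form a non-empty block $p,\dots,q$ of at most $k$ consecutive integers. Let $P_\theta=v_p,e_p,\dots,e_{q-1},v_q$. Its edges have positive value, so none is a dummy, and $P_\theta$ is a path in $K$. Note that $P_{\theta+\lambda}=P_\theta$. Put these paths into $\mathcal P$, with

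$$
w_P=\text{the total length of }\{\theta\in[0,\lambda):P_\theta=P\}.
$$

The endpoints of the intervals take at most $2k$ values modulo $\lambda$, one of which is 0. They cut $[0,\lambda)$ into at most $2k$ half-open pieces on which $P_\theta$ is constant. So $K$ contributes at most $2k$ paths, all of positive weight.

The path $P_\theta$ contains $v_i$ exactly when $\theta\in I_i$ modulo $\lambda$, and it contains $e_i$ exactly when $\theta\in I_i\cap I_{i+1}$ modulo $\lambda$. These intervals have lengths $y_i\le\lambda$ and $z_i\le\lambda$, which proves (a).

For (b), let $h<i<j$ be indices in one block. Then $I_h$ and $I_j$ intersect, so

$$I_i\subseteq[a_h,b_j)=I_h\cup I_j.$$

Every path of $\mathcal P$ through $v_i$ equals $P_\theta$ for some $\theta\in I_i$, and therefore contains $v_h$ or $v_j$. □

**Lemma 5.** *The vector $x$ of Step 2 satisfies (2).*

*Proof.* Fix $T$ and $F$. Call a path of $\mathcal P$ *hit* if it contains the Steiner end of a leg in $F$. The hit paths have total weight $x\langle F\rangle$. Let $U$ be obtained from $W$ by removing the vertices of all paths that are not hit.

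The set $U$ contains the Steiner ends of all legs in $F$. Hence a path of $\mathcal P$ meets $U$ if and only if it is hit. By Lemma 4(b), a vertex lying between two vertices of $U$ on a path of $\mathcal P$ is itself in $U$. So each hit path meets $U$ in a single subpath, which has one more vertex than it has edges. Summing over the paths and using Lemma 4(a), we get

$$
y(U)-z(E(U))=x\langle F\rangle .
$$

The inequality of BCR for $U\cup T$ gives

$$
z(F)+z(E(U))\ \le\ z(E(U\cup T))\ \le\ y(U)+|T|-1 ,
$$

and (2) follows. □

### 3.2 Attaching the terminals

We use the weighted form of Hall's theorem, a standard consequence of the max-flow min-cut theorem (see Gale [7]):

> *A transportation problem whose total supply equals its total demand has a solution, provided that the supply of every set of sources is at most the total demand of the sinks to which at least one of them may ship.*

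The update (1) does not change the total weight on any spine. So throughout the algorithm, each $v\in W$ and each $e\in E(W)$ lies in precomponents of total weight $y_v$ and $z_e$, respectively. Each spine has one more vertex than it has edges, so the equation of BCR gives

$$
\sum_C x_C\ =\ y(W)-z(E(W))\ =\ z(\delta(R))-(|R|-1).\tag{3}
$$

Call a terminal $t$ *settled* in $x$ if each precomponent in the support has at most one leg at $t$, and each leg $e$ at $t$ lies in precomponents of total weight $z_e$.

**Lemma 6.** *Suppose that $x$ satisfies (2) and (3), and let $r\in R$. Then TP$(x,r)$ has a solution. For any solution $f$, the vector $x'$ in (1) satisfies (2). Moreover $r$ is settled in $x'$, as is every terminal that was settled in $x$.*

*Proof.* By (3), total supply equals total demand. Given a set $F$ of legs, let $T$ consist of $r$ and the terminal ends of these legs. The sinks to which $F$ may ship have total demand $x\langle F\rangle+|T|-1$, which is at least $z(F)$ by (2). So a solution $f$ exists.

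Each $C^e$ has at most one leg at $r$. A leg $e$ at $r$ survives only in the copies $C^e$. These have total weight $\sum_C f(e,C)=z_e$, because $e$ ships to precomponents only. Thus $r$ is settled. Legs at other terminals are untouched, so settled terminals remain settled.

To check (2) for $x'$, fix $T$ and $F\subseteq\delta(T)$. If $r\notin T$, then $x'\langle F\rangle=x\langle F\rangle$ and we are done. If $r\in T$, then the legs of $F$ ship at most $|T|-1$ to terminals, and the rest to precomponents. Since $C^e$ contains $e$,

$$
x'\langle F\rangle\ \ge\ \sum_{e\in F}\sum_C f(e,C)\ \ge\ z(F)-(|T|-1). \qquad\square
$$

*Proof of Theorem 1 (correctness).* By Lemmas 5 and 6, the algorithm ends with a vector $x$ that satisfies (2) and in which all terminals are settled. Every precomponent in the support has the form $C^e$, and so has a leg. It has at most one leg at each terminal, and is therefore a component. Steiner vertices, the edges between them, and legs all carry the right total weight, so $\pi(x)=(y,z)$.

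For $\emptyset\neq T\subseteq R$, a component $C$ in the support has exactly $|R(C)\cap T|$ legs in $\delta(T)$. Hence

$$
\sum_C x_C\,(|R(C)\cap T|-1)^+\ =\ z(\delta(T))-x\langle\delta(T)\rangle\ \le\ |T|-1,
$$

by (2) with $F=\delta(T)$. For $T=R$ we have $x\langle\delta(R)\rangle=\sum_Cx_C$, and equality holds by (3). Thus $x\in P_{\rm HYP}$. □

### 3.3 The polyhedral statement

*Proof of Theorem 2.* One inclusion has just been proved, since BCR implies $y\le1$. For the other, we work in the original instance. Let $x\in P_{\rm HYP}$, and suppose that $(y,z)=\pi(x)$ has $y\le1$. Take $\emptyset\ne S\subseteq V$ and put $T=S\cap R$. Let $\kappa_C$ be the number of trees in the subforest of $C$ induced by $S\cap V(C)$. Counting the vertices and edges of these forests gives

$$
z(E(S))-y(S\setminus R)=\sum_C x_C\,\bigl(|R(C)\cap T|-\kappa_C\bigr).
$$

If $T=\emptyset$, the right side is at most $-y_v$ for every $v\in S$, as required. If $T\ne\emptyset$, each bracket is at most $(|R(C)\cap T|-1)^+$, so the right side is at most $|T|-1=y(T)-y_{\max}(S)$. Finally, for $S=V$ every $\kappa_C$ is 1. The right side is then $|R|-1$, which gives the equation of BCR. □

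## 4 Efficiency of the algorithm

It remains to prove the claims of Theorem 1 on running time and denominators. Let the original graph have $n$ vertices and $m$ edges. After subdivision there are at most $n+m$ Steiner vertices and at most $2m$ legs.

**Computing the paths.** In the proof of Lemma 4, only the intervals $I_i$ with $-k<i\le k$ can meet $[0,\lambda)$. Sorting their endpoints yields the paths and their weights.

**Bounding the support.** Each transportation problem is solved by one maximum flow computation. We then make the support of $f$ a forest in the usual way. While it contains a cycle, we alternately raise and lower $f$ around that cycle until an entry vanishes.

The pairs $(e,C)$ with $f(e,C)>0$ now form a forest on at most $2m+|\operatorname{supp}(x)|$ nodes. By (1),

$$|\operatorname{supp}(x')|\le|\operatorname{supp}(x)|+2m.$$

So the support always has size $O(n+|R|m)$, and each of the $|R|$ flow networks has polynomial size. (The algorithm of [5] extracts at most $n^2+m$ components, which is a better bound on the support for dense graphs with many terminals.)

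**Size of the numbers.** Suppose that the entries of $(y,z)$ are multiples of $1/N$. Then so are all $a_i$, $b_i$ and $w_P$. A solution $f$ with forest support is obtained from the supplies and demands by additions and subtractions, as one sees by removing leaves one at a time. By induction, every $x_C$ is a multiple of $1/N$ at all times. Also $x_C\le y_v\le1$ for any vertex $v$ on the spine of $C$. Thus the numbers keep polynomial size. With a strongly polynomial maximum flow algorithm, the whole conversion is strongly polynomial. This completes the proof of Theorem 1. □

## 5 Final remarks

The absence of Steiner claws was used only in Lemma 4. Lemmas 5 and 6 and the correctness proof remain valid when the spines are trees rather than paths. So in an arbitrary instance, a point $(y,z)\in P_{\rm BCR}$ lies in $\pi(P_{\rm HYP})$ whenever some weighted family of subtrees of $G[W]$ has properties (a) and (b).

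The example of [5] that separates the two relaxations shows how such a family can fail to exist. Its Steiner part is a claw whose centre has value 1, while its three leaves and three edges have value $1/2$. The edge values sum to more than 1, so by (a) some tree contains two leaves $u,u'$. The trees containing $u$ or $u'$ then have total weight less than 1. But (b) requires them to include every tree through the centre, and those have total weight 1.

This suggests a question for general instances.

**Question.** By what factor must the cost of a BCR solution be increased to reach one whose Steiner part has a family of subtrees with properties (a) and (b)?

Any such factor bounds the ratio between the optima of HYP and BCR, which is known to be at most $12/7$ [13].
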